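\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TT}{\mathscr{T}}
\newcommand{\sd}{\xrightarrow{s.d}}
\newcommand{\pr}{\xrightarrow{\P}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Limit Theorems for the Copula of a Time-Changed Brownian Motion:
An Elementary Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short proofs that the high-frequency copula estimator of Sauri and
Zinn is consistent and asymptotically mixed-Gaussian. Both results are read
off from one identity for a ratio of realized variations, and the only central
limit theorem we quote is the one for i.i.d.\ vectors. The argument also shows
that consistency is uniform in the arguments of the copula, as their
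simulations suggested.
\end{abstract}

\section{Introduction}

By Sklar's Theorem, the joint distribution function $H$ of two random variables
with marginal distribution functions $F_1$ and $F_2$ can be written as
\[
H(x,y)=C(F_1(x),F_2(y)),\qquad x,y\in\mathbb{R},
\]
for some copula $C$. When the two variables are values of one process at
different times, $C$ describes temporal dependence. This point of view was
developed for Markov processes in \cite{DNO}, see also \cite{Schmitz}, and
inference for copula-based time series is studied in \cite{CF}.

Sauri and Zinn \cite{SZ} estimate the conditional copulas of a time-changed
Brownian motion by substituting the realized variation for the time change.
They prove consistency, uniformly in time, and a stable central limit theorem.
For the first result they study the Brownian copula as a function of two times,
and then establish the continuity of a composition operator with values in a
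space of c\`adl\`ag fields. For the second they combine a bivariate Taylor
formula and a subsequence argument with a stable limit theorem for
semimartingales \cite[Theorem 5.4.2]{JP}. We know of no other proof of their
results.

Here we use that the Brownian copula depends on the two times only through
their ratio. The resulting function of one variable has an explicit derivative
and a universal H\"older constant (Lemma~\ref{lem:g}), and the error in the
estimated ratio satisfies the exact identity \eqref{eq:key}. Each theorem then
follows in a few lines from the corresponding property of the realized
variation, with no function spaces or subsequences. These properties are quoted
in \cite{SZ}, and we prove them as well. In particular, Lemma~\ref{lem:rv}
derives the required stable convergence from the classical central limit
theorem and one moment bound, without any martingale limit theorem.

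The ingredients are classical. It is well known that the Brownian copula is
Gaussian, see for instance \cite[Section 5.1.1]{BST}. The derivative in
Lemma~\ref{lem:g} is a form of Plackett's identity \cite{Plackett}, and the
angular variable used in its proof goes back to Sheppard \cite{Sheppard}; for a
survey in the language of copulas see \cite{Meyer}. The statement of
Lemma~\ref{lem:rv} is known, see \cite{JP98,JP} and the earlier work
\cite{Rootzen}. Freezing the volatility on a coarse grid is the big
blocks/small blocks method, as used for weighted sums in \cite{CNP}. Our
contribution is the shorter route to the theorems of \cite{SZ}, together with
the uniform bound \eqref{eq:bound} and the closed form \eqref{eq:V2} of the
asymptotic variance.

Section~\ref{sec:back} fixes the notation, Section~\ref{sec:res} states the
results, and Section~\ref{sec:proofs} contains the proofs.

\section{Background}\label{sec:back}

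We work on a probability space $(\Omega,\mathcal F,\P)$. The standard normal
distribution function and density are denoted by $\Phi$ and $\varphi$, and
$[x]$ is the integer part of $x$. We use the convention $0/0:=0$.

\subsection{Copulas of Time-Changed Brownian motion}

Let $W$ be a Brownian motion and let $T$ be a continuous non-decreasing process
independent of $W$. Put
\begin{equation}\label{eq:tc}
X_t=W_{T_t},\qquad t\ge0.
\end{equation}
We take $T$ finite with $T_0=0$, as is implicit in the relation $[X]=T$ used in
\cite{SZ}. The \emph{conditional copula} of $X$ is
\begin{equation}\label{eq:C}
C(s,t;u,v):=\psi(T_s,T_t;u,v),\qquad s,t\ge0,\quad u,v\in[0,1],
\end{equation}
where $\psi$ is symmetric in $(s,t)$ and
\[
\psi(s,t;u,v):=
\begin{cases}
\displaystyle\int_0^u\Phi\Big(\frac{\sqrt t\,\Phi^{-1}(v)-\sqrt s\,\Phi^{-1}(w)}
{\sqrt{t-s}}\Big)dw, & 0\le s<t,\\[2mm]
u\wedge v, & s=t>0,\\
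uv, & s=t=0.
\end{cases}
\]
Write $a=\Phi^{-1}(u)$ and $b=\Phi^{-1}(v)$. For independent standard normal
variables $\xi,\eta$ define
\[
g(x)=g_{u,v}(x):=\P\big(\xi\le a,\ \sqrt x\,\xi+\sqrt{1-x}\,\eta\le b\big),
\qquad x\in[0,1].
\]
Then $g(0)=uv$ and $g(1)=u\wedge v$, and conditioning on $\xi$ gives
\begin{equation}\label{eq:ratio}
\psi(s,t;u,v)=g(s/t),\qquad 0\le s\le t.
\end{equation}

\subsection{Limit Theorems and Convergence}

For a process $Z$ let $\Delta_i^nZ:=Z_{i/n}-Z_{(i-1)/n}$. Its \emph{realized
variation} is
\[
[Z]^n_t:=\sum_{i=1}^{[nt]}(\Delta_i^nZ)^2,\qquad t\ge0.
\]
Let $Y$ be a random vector on an extension of $(\Omega,\mathcal F,\P)$, whose
expectation we also denote by $\E$. \emph{Stable convergence}, written
$Y_n\sd Y$, means that $\E[\chi f(Y_n)]\to\E[\chi f(Y)]$ for all bounded
continuous $f$ and all bounded $\mathcal F$-measurable $\chi$. We use two basic
rules, for which see \cite[Chapter 3]{HL}.
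\begin{itemize}
\item[(S1)] If $Y_n\sd Y$, if $Z_n\pr Z$ on $(\Omega,\mathcal F,\P)$, and if $h$
is continuous, then $h(Y_n,Z_n)\sd h(Y,Z)$.
\item[(S2)] If $Y_n^m\sd Y^m$ for each $m$, if $Y^m\to Y$ in probability, and if
for all $\varepsilon>0$ we have
$\lim_m\limsup_n\P(|Y_n-Y_n^m|>\varepsilon)=0$, then $Y_n\sd Y$.
\end{itemize}

\section{Estimating the conditional copula of $X$}\label{sec:res}

Suppose that $X$ is observed at the times $i/n$ in $[0,\TT]$. The estimator of
\cite{SZ} is
\[
C^n(s,t;u,v):=\psi([X]^n_s,[X]^n_t;u,v).
\]
Given $s\le t$ with $T_t>0$, put
\[
R:=\frac{T_s}{T_t},\qquad R_n:=\frac{[X]^n_s}{[X]^n_t},\qquad
e^n_r:=[X]^n_r-T_r,\quad r\ge0.
\]
Both ratios lie in $[0,1]$, and $[X]^n_s=R_n[X]^n_t$ holds even when
$[X]^n_t=0$. Together with \eqref{eq:ratio}, this gives
\begin{equation}\label{eq:key}
(C^n-C)(s,t;u,v)=g(R_n)-g(R),\qquad
R_n-R=\frac{e^n_s-R_ne^n_t}{T_t}.
\end{equation}

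The first consequence of \eqref{eq:key} contains Theorem 1 of \cite{SZ}, in
which $(u,v)$ is fixed. Uniformity in $(u,v)$ is examined by simulation in
\cite[Section 3.1]{SZ}.

\begin{theorem}\label{thm:cons}
Let $X$ be as in \eqref{eq:tc}, and let $0\le t_0<\TT$ satisfy
$\P(T_{t_0}>0)=1$. With $\delta_n:=\sup_{r\le\TT}|e^n_r|$, we have
\begin{equation}\label{eq:bound}
\sup_{\substack{t_0\le s,t\le\TT\\ u,v\in[0,1]}}
|C^n(s,t;u,v)-C(s,t;u,v)|\le\sqrt{\frac{\delta_n}{8T_{t_0}}}\pr0,
\qquad n\to\infty.
\end{equation}
\end{theorem}

For the central limit theorem the model is
\begin{equation}\label{eq:ito}
X_t=\int_0^t\sigma_r\,dB_r,\qquad T_t=\int_0^t\sigma_r^2\,dr,\qquad
Q_t:=\int_0^t\sigma_r^4\,dr,
\end{equation}
where $B$ is a Brownian motion with respect to a filtration $(\mathcal G_t)$
satisfying the usual conditions, and $\sigma$ is c\`adl\`ag and adapted. We
keep \eqref{eq:C} as the definition of $C$ and do not require $\sigma$ to be
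independent of $B$. The independent case is covered by including the path of
$\sigma$ in $\mathcal G_0$. The next result is Theorem 2 of \cite{SZ},
supplemented by \eqref{eq:V2}.

\begin{theorem}\label{thm:clt}
Let $X$ be as in \eqref{eq:ito}, with $\P(\sigma_r^2>0)=1$ for every $r\ge0$.
If $u,v\in(0,1)$ and $0<s<t$, then
\[
\sqrt n\,\big[C^n(s,t;u,v)-C(s,t;u,v)\big]\sd\sqrt{V_{s,t}}\,N,
\]
where $N$ is standard normal and independent of $\mathcal F$ and, with
$\nabla\psi=(\partial_t\psi,\partial_s\psi)$,
\begin{align}
V_{s,t}&=2\,\nabla\psi(T_s,T_t;u,v)
\begin{bmatrix}Q_t&Q_s\\Q_s&Q_s\end{bmatrix}
\nabla\psi(T_s,T_t;u,v)'\label{eq:V1}\\
&=\frac{2g'(R)^2}{T_t^2}\big[(1-R)^2Q_s+R^2(Q_t-Q_s)\big].\label{eq:V2}
\end{align}
Here $g'$ is given by \eqref{eq:gprime}, and $V_{s,t}>0$ almost surely.
\end{theorem}

To obtain a feasible version, let
$Q^n_r:=\frac n3\sum_{i\le nr}(\Delta_i^nX)^4$. On the event $\{0<R_n<1\}$
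define $V^n_{s,t}$ by substituting $([X]^n,Q^n)$ for $(T,Q)$ in \eqref{eq:V1},
and elsewhere put $V^n_{s,t}=1$. We recover Corollary 1 of \cite{SZ}.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{thm:clt},
\[
\sqrt{n/V^n_{s,t}}\;\big[C^n(s,t;u,v)-C(s,t;u,v)\big]\sd N.
\]
\end{corollary}

\section{Proofs}\label{sec:proofs}

We begin with one lemma on the copula and one on the realized variation.

\begin{lemma}\label{lem:g}
For all $u,v,x,x'\in[0,1]$ we have $|g(x)-g(x')|\le\frac14\sqrt{|x-x'|}$.
If $u,v,x\in(0,1)$, then
\begin{equation}\label{eq:gprime}
g'(x)=\frac{\varphi(b)}{2\sqrt{x(1-x)}}\,
\varphi\Big(\frac{a-b\sqrt x}{\sqrt{1-x}}\Big).
\end{equation}
\end{lemma}

\begin{proof}
We may assume $u,v\in(0,1)$, since $g$ is constant otherwise. Put
$G(\theta):=g(\sin^2\theta)$ for $\theta\in[0,\pi/2]$. This function is
continuous, because $\xi\sin\theta+\eta\cos\theta$ is continuous in $\theta$
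and has no atoms. For $\theta<\pi/2$ let
\[
y:=\frac{b-w\sin\theta}{\cos\theta},\qquad
z:=\frac{w-b\sin\theta}{\cos\theta},
\]
so that $G(\theta)=\int_{-\infty}^a\Phi(y)\varphi(w)\,dw$. Since
$w^2+y^2=b^2+z^2$ and $\partial_\theta y=-z/\cos\theta$,
\[
\partial_\theta\big[\Phi(y)\varphi(w)\big]
=-\frac{z}{\cos\theta}\,\varphi(b)\varphi(z)
=\partial_w\big[\varphi(b)\varphi(z)\big].
\]
Locally in $\theta$, the left side is bounded by a multiple of
$(1+|w|)\varphi(w)$. We may thus differentiate under the integral to get
\[
G'(\theta)=\varphi(b)\,\varphi\Big(\frac{a-b\sin\theta}{\cos\theta}\Big)
\in\Big(0,\frac1{2\pi}\Big],
\]
which yields \eqref{eq:gprime}. Now let $x=\sin^2\theta$, $x'=\sin^2\theta'$
and $d=|\theta-\theta'|\le\pi/2$. As $d\le\theta+\theta'\le\pi-d$, we have
$|x-x'|=\sin d\,\sin(\theta+\theta')\ge\sin^2d\ge(2d/\pi)^2$. Hence
$|g(x)-g(x')|\le d/(2\pi)\le\frac14\sqrt{|x-x'|}$.
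\end{proof}

The second lemma is the fact that \cite{SZ} takes from \cite{JP}. It is not
needed for Theorem~\ref{thm:cons}.

\begin{lemma}\label{lem:rv}
Let $X$ be as in \eqref{eq:ito} and let $0<s<t$. Then
$\sqrt n\,(e^n_s,e^n_t)\sd(U_s,U_t)$, where, given $\mathcal F$, the limit is
centered Gaussian with variances $2Q_s$, $2Q_t$ and covariance $2Q_s$.
\end{lemma}

\begin{proof}
Let $B'$ be a Brownian motion independent of $\mathcal F$, defined on a product
extension, and let $I_i:=[(i-1)/n,i/n]$. For adapted c\`adl\`ag $\alpha,\beta$
and $r\le t$ put
\begin{gather*}
D_i(\alpha,\beta):=\int_{I_i}\alpha\,dB\int_{I_i}\beta\,dB
-\int_{I_i}\alpha_q\beta_q\,dq,\\
U^n_r(\alpha):=\sqrt n\sum_{i\le nr}D_i(\alpha,\alpha),\qquad
U_r(\alpha):=\sqrt2\int_0^r\alpha^2\,dB'.
\end{gather*}
Pathwise, $\sqrt n\,e^n_r=U^n_r(\sigma)+O(n^{-1/2})$, and $U:=U(\sigma)$ has
the stated conditional law. So it suffices to show that
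$U^n(\sigma)\sd U(\sigma)$, which in this proof means joint convergence at any
finite set of times. Truncating $\sigma$ at $\pm K$ changes nothing on the
event $\{\sup_{r\le t}|\sigma_r|<K\}$, whose probability tends to one as
$K\to\infty$. By (S2) we may therefore assume that $\sigma$ is bounded.

\emph{Constant volatility.} The variables $\xi_i:=\sqrt n\,\Delta_i^nB$ are
i.i.d.\ standard normal, and
\[
\big(B_{[nr]/n},U^n_r(1)\big)=\frac1{\sqrt n}\sum_{i\le nr}(\xi_i,\xi_i^2-1).
\]
The summands have covariance matrix $\operatorname{diag}(1,2)$. By the
classical central limit theorem on disjoint blocks and the continuity of $B$,
the finite-dimensional laws of $(B,U^n(1))$ converge to those of
$(B,\sqrt2B')$. This is the limit relation defining $U^n(1)\sd U(1)$ when
$\chi$ is a bounded continuous function of finitely many values of $B$. Such
$\chi$ are $L^1$-dense among the integrable functions of $B$. A general $\chi$
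may be replaced by $\E[\chi\mid B]$, since $U^n(1)$ is a function of $B$. Thus
$U^n(1)\sd U(1)$.

\emph{Piecewise constant volatility.} Fix $m$ and let
$\alpha^m_r:=\sigma_{[mr]/m}$. If $I_i\subset[j/m,(j+1)/m]$, then
$D_i(\alpha^m,\alpha^m)=\sigma_{j/m}^2D_i(1,1)$. At most $mt$ indices $i\le nt$
are not of this kind, and for these both $D_i(\alpha^m,\alpha^m)$ and
$D_i(1,1)$ are $O(1/n)$ in $L^1$, by It\^o's isometry. Hence
\[
U^n_r(\alpha^m)=\sum_{0\le j<mt}\sigma_{j/m}^2
\Big(U^n_{r\wedge\frac{j+1}m}(1)-U^n_{r\wedge\frac jm}(1)\Big)
+O_{\P}(n^{-1/2}),
\]
and (S1) gives $U^n(\alpha^m)\sd U(\alpha^m)$.

\emph{General volatility.} Write $\|\alpha\|^4:=\E\int_0^t\alpha_q^4\,dq$ and
$\|\alpha\|_i^4:=\E\int_{I_i}\alpha_q^4\,dq$, and let $c$ denote universal
constants. For bounded $\alpha$, the Burkholder--Davis--Gundy and
Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:bdg}
\E\Big(\int_{I_i}\alpha\,dB\Big)^4
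\le c\,\E\Big(\int_{I_i}\alpha_q^2\,dq\Big)^2\le\frac cn\|\alpha\|_i^4.
\end{equation}
Applying Cauchy--Schwarz to both terms of $D_i$, we deduce that
$n\,\E D_i(\alpha,\beta)^2\le c\|\alpha\|_i^2\|\beta\|_i^2$. The variables
$D_i(\sigma,\sigma)-D_i(\alpha,\alpha)=D_i(\sigma-\alpha,\sigma+\alpha)$ are
martingale differences, so for every $n$
\[
\E|U^n_r(\sigma)-U^n_r(\alpha)|^2
\le c\sum_{i\le nr}\|\sigma-\alpha\|_i^2\|\sigma+\alpha\|_i^2
\le c\|\sigma-\alpha\|^2\|\sigma+\alpha\|^2.
\]
The last expression also bounds
$\E|U_r(\sigma)-U_r(\alpha)|^2=2\E\int_0^r(\sigma_q^2-\alpha_q^2)^2dq$.
Finally, $\alpha^m_q\to\sigma_q$ outside the countably many jump times of
$\sigma$, so $\|\sigma-\alpha^m\|\to0$ by bounded convergence. Taking
$\alpha=\alpha^m$ and applying (S2) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
By symmetry, let $t_0\le s\le t\le\TT$. From \eqref{eq:key} we get
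$|R_n-R|\le2\delta_n/T_{t_0}$, so Lemma~\ref{lem:g} gives the inequality in
\eqref{eq:bound}.

It remains to check the standard fact that $\delta_n\pr0$. Let $w_n$ be the
largest increment of $T$ over a subinterval of $[0,\TT]$ of length at most
$1/n$. Then $w_n\to0$ and $\delta_n\le w_n+\max_{k\le n\TT}|e^n_{k/n}|$. Given
$T$, the variables $(\Delta_i^nX)^2-\Delta_i^nT$ are independent and centered,
with variances $2(\Delta_i^nT)^2$. By Kolmogorov's inequality,
\[
\P\Big(\max_{k\le n\TT}|e^n_{k/n}|\ge\varepsilon\Big)
\le\E\big[1\wedge(2\varepsilon^{-2}w_nT_{\TT})\big]\to0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
By Fubini's Theorem, almost surely $\sigma_r^2>0$ for almost all $r$. Hence
$0<R<1$ and $Q_s>0$. Lemma~\ref{lem:rv} and \eqref{eq:key} show that
$R_n\pr R$. Let $L_n:=(g(R_n)-g(R))/(R_n-R)$, read as $g'(R)$ when $R_n=R$.
Then $L_n\pr g'(R)$ by Lemma~\ref{lem:g}. Using \eqref{eq:key},
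Lemma~\ref{lem:rv} and (S1), we obtain
\[
\sqrt n\,(C^n-C)(s,t;u,v)
=\frac{L_n}{T_t}\big(\sqrt n\,e^n_s-R_n\sqrt n\,e^n_t\big)
\sd\frac{g'(R)}{T_t}\,(U_s-RU_t).
\]
Given $\mathcal F$, the limit is centered Gaussian with variance
\[
\frac{2g'(R)^2}{T_t^2}\big(Q_s-2RQ_s+R^2Q_t\big).
\]
This equals \eqref{eq:V2}, which is positive since $g'>0$. It also equals
\eqref{eq:V1}, because \eqref{eq:ratio} gives
$\nabla\psi(T_s,T_t;u,v)=T_t^{-1}g'(R)\,(-R,1)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $g'$ is continuous on $(0,1)$ and $V_{s,t}>0$, by (S1) it is enough to
show that $Q^n_r\pr Q_r$ for $r\le t$. As in the proof of Lemma~\ref{lem:rv},
assume that $\sigma$ is bounded, and write $Q^n_r(\alpha)$ and $Q_r(\alpha)$
for the quantities formed with $\alpha$ in place of $\sigma$. The weak law of
large numbers for the $\xi_i^4$ on each block gives
$Q^n_r(\alpha^m)\pr Q_r(\alpha^m)$, as the at most $mt$ terms that straddle
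blocks have mean $O(1/n)$ by \eqref{eq:bdg}. By Minkowski's inequality and
\eqref{eq:bdg}, for every $n$,
\[
\E\big|Q^n_r(\sigma)^{1/4}-Q^n_r(\alpha^m)^{1/4}\big|^4
\le\E\,Q^n_r(\sigma-\alpha^m)\le c\|\sigma-\alpha^m\|^4.
\]
As $m\to\infty$, the right side tends to zero and $Q_r(\alpha^m)\to Q_r$,
which proves the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BST} E. Bibbona, L. Sacerdote and E. Torre. A copula-based method to
build diffusion models with prescribed marginal and serial dependence.
arXiv:1509.02319, 2015.

\bibitem{CF} X. Chen and Y. Fan. Estimation of copula-based semiparametric time
series models. \emph{Journal of Econometrics}, 130(2):307--335, 2006.

\bibitem{CNP} J. M. Corcuera, D. Nualart and M. Podolskij. Asymptotics of
weighted random sums. arXiv:1402.1414, 2014.

\bibitem{DNO} W. F. Darsow, B. Nguyen and E. T. Olsen. Copulas and Markov
processes. \emph{Illinois Journal of Mathematics}, 36(4):600--642, 1992.

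\bibitem{HL} E. H\"ausler and H. Luschgy. \emph{Stable Convergence and Stable
Limit Theorems}. Springer, 2015.

\bibitem{JP98} J. Jacod and P. Protter. Asymptotic error distributions for the
Euler method for stochastic differential equations. \emph{Annals of
Probability}, 26(1):267--307, 1998.

\bibitem{JP} J. Jacod and P. Protter. \emph{Discretization of Processes}.
Springer, 2012.

\bibitem{Meyer} C. Meyer. The bivariate normal copula. arXiv:0912.2816, 2009.

\bibitem{Plackett} R. L. Plackett. A reduction formula for normal multivariate
integrals. \emph{Biometrika}, 41:351--360, 1954.

\bibitem{Rootzen} H. Rootz\'en. Limit distributions for the error in
approximations of stochastic integrals. \emph{Annals of Probability},
8(2):241--251, 1980.

\bibitem{SZ} O. Sauri and T. C. Zinn. Estimating the copula of a class of
time-changed Brownian motions: A non-parametric approach. arXiv:2011.06955,
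2020.

\bibitem{Schmitz} V. Schmitz. \emph{Copulas and Stochastic Processes}. PhD
thesis, RWTH Aachen, 2003.

\bibitem{Sheppard} W. F. Sheppard. On the calculation of the double integral
expressing normal correlation. \emph{Transactions of the Cambridge
Philosophical Society}, 19, 1900.

\end{thebibliography}
\end{document}
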